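# Random Regret Constants and Failure of Wald Inference in Variance-Aware Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed two-armed bandit with distinct means, the variance-aware algorithm UCB-V has asymptotically deterministic pull counts. The instability found by Fan, Han, Lv, Xu and Zhou needs an instance that changes with the number of rounds $T$. We show that this picture fails for fixed episodic Markov decision processes (MDPs) with at most four steps and a unique optimal policy. We study optimistic value iteration with a Bernstein bonus, recomputed in every episode, with or without a cap on the optimistic values.

For the uncapped fixed-horizon algorithm with any bonus constants, every probability law on $[0,\infty)$ is approximated, on an open family of MDPs, by the large-$T$ law of a constant multiple of $\mathrm{Reg}(T)/\log T$. For the anytime algorithm with any bonus constants, capped or not, there is an open family on which the long-run regret differs by an arbitrarily large factor between two events of positive probability. Finally, the Wald interval for the value of a fixed suboptimal policy can have arbitrarily small limiting coverage. This last result holds for the fixed-horizon algorithm if it is uncapped, or if its variance coefficient is large relative to its lower-order coefficient, as with the constants of the MVP algorithm.

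## 1 Introduction

Variance-aware optimism is a standard way to explore in sequential decision-making. It began with UCB-V for multi-armed bandits [3]. In reinforcement learning it takes the form of the Bernstein bonus, which underlies many nearly minimax-optimal algorithms [4, 5, 6, 7].

We consider a finite layered MDP with horizon $H$, a fixed initial state and state-dependent action sets. Rewards are nonnegative, and their total in an episode is at most 1. In episode $t\in[T]$ the learner follows a policy $\pi_t$, and its regret is $\mathrm{Reg}(T)\equiv\sum_{t\le T}(V^\star-V^{\pi_t})$. On a fixed MDP, Bernstein-type algorithms have regret of logarithmic order [8, 9].

For bandits, much more is known than the order of the regret. The pull counts of the canonical UCB algorithm are *stable*: each is asymptotic, in probability, to a deterministic sequence [11, 12, 13]. Stability gives an exact regret formula, and it justifies the usual Wald intervals [10].

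Fan, Han, Lv, Xu and Zhou [1] showed that variance information can destroy stability. Their later work [2] identifies the exact extent of the effect for two arms. The gap must lie in a narrow window around $\sigma_2\sqrt{\rho\log T/T}$, where $\sigma_2$ is the standard deviation of the suboptimal arm. The suboptimal arm is always stable, so the regret is asymptotically deterministic. Wald intervals for fixed linear targets stay valid when the effective sample sizes diverge.

These findings suggest that variance-induced instability is rare and harmless. We show that it is neither once an episode has several steps. The reason is visible in Algorithm 1: the bonus uses the variance of the *optimistic* values of the next state. Those values depend on the visit counts, so the counts feed back into the variance.

---

**Algorithm 1** Optimistic value iteration with a Bernstein bonus

1. **Input:** constants $c_1,c_3>0$ and $c_2\ge0$, a cap $B\in\{1,\infty\}$, and a positive nondecreasing sequence $L_t\sim\rho\log t$ with $\rho>0$.
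2. **For** $t=1,\dots,T$, carry out steps 3–5.
3. Set $L=L_T$ (*fixed-horizon* version) or $L=L_t$ (*anytime* version).
4. Work backward through the layers, with $\bar V=0$ after layer $H$. For a pair $x=(s,a)$ with $n(x)$ visits, empirical reward mean $\hat r_x$, empirical reward standard deviation $\hat s_x$ and empirical transition law $\hat P_x$, set
$$
\bar Q(x)=B\wedge\Big\{\hat r_x+\hat P_x\bar V+\big(c_1\,\mathrm{sd}_{\hat P_x}(\bar V)+c_2\hat s_x\big)\sqrt{\frac L{n(x)}}+\frac{c_3L}{n(x)}\Big\}\tag{1}
$$
and $\bar V(s)=\max_a\bar Q(s,a)$. If $n(x)=0$ or an observed successor has infinite value, set $\bar Q(x)=B$.
5. Play one episode greedily with respect to $\bar Q$, breaking ties by any rule.

---

For $H=1$ and $B=\infty$, this is UCB-V with the additive bonus of [3]. For $B=1$ and $(c_1,c_2,c_3)=(460/9,\,2\sqrt2,\,544/9)$, it uses the bonus and constants of Monotonic Value Propagation (MVP) [6, 7]. Those two papers refresh their estimates only when a count doubles. We refresh them in every episode, as in [8].

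| Schedule | Tuning | Instances | Conclusion |
|---|---|---|---|
| Fixed-horizon | $B=\infty$, any constants | open family | the scaled regret approximates any prescribed law |
| Anytime | either cap, any constants | open family | two long-run regret levels, arbitrarily far apart |
| Fixed-horizon | $B=\infty$ or $c_1^2>9c_3$ | a fixed branch MDP | Wald coverage arbitrarily close to 0 |
| Fixed-horizon | $B=1$ and $c_1^2\le c_3/3$ | every branch MDP | stable counts |

Table 1: Summary of results. Open families and branch MDPs are defined in Section 2. No instance depends on $T$.

### 1.1 Our Contributions

**Arbitrary laws for the regret.** Theorem 1 treats the uncapped fixed-horizon algorithm. The regret constant is decided by a race during the first episodes, and the algorithm never forgets the winner. We can prescribe the possible constants, up to a common scale, and their probabilities to any accuracy. The behavior survives small perturbations of the instance, so no critical tuning of the gaps is involved.

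**No tuning makes the anytime algorithm stable.** Theorem 2 covers all constants and both caps. A finite run of unlucky episodes can change the coefficient of $\log T$ permanently, and two different runs lead to coefficients with an arbitrarily large ratio. We prove that both outcomes have positive probability, but we do not quantify these probabilities.

**Failure of Wald inference.** Theorem 3 gives the exact non-Gaussian limit of the Wald statistic on certain fixed instances, for the fixed-horizon algorithm with $B=\infty$ or $c_1^2>9c_3$. With the MVP constants, it is enough to take a two-armed bandit and pay one arm's reward one step late. Proposition 3 shows that, for the capped algorithm on branch MDPs, the condition on $c_1^2/c_3$ is necessary up to its numerical constant.

**Notation.** We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The symbol $\Rightarrow$ denotes convergence in law, and $d_{\rm P}$ is the Lévy–Prokhorov distance. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

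## 2 Optimistic indices under variance feedback

**Additional notations.** All our instances have a single decision. The initial state, called the root, has actions $0,1,\dots,K$, and every other state has one action. In a given episode, $n_a$ is the number of earlier plays of action $a$, and $\bar Q_a$ is its index (1). We write $n_{a,T}$ for the final count and $n(s)$ for the count of a state $s$.

We attach to each action an independent *stack* of i.i.d. trajectories, including their rewards. The $k$-th play of the action reveals the $k$-th trajectory.

Action 0 is always the unique optimal action. It pays a Bernoulli$(r_0)$ reward, with $0<r_0<1$, and then follows a deterministic *null chain* $o_2\to\dots\to o_H$ without rewards.

An *open family* is specified by a fixed transition graph, with Bernoulli rewards at the root and no other rewards. It is a nonempty open set of values of the transition probabilities and the Bernoulli means.

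The index of action 0 acts as a fixed threshold for the other actions.

**Lemma 1.**

1. *For the fixed-horizon version, with probability tending to one, $\bar Q_0\ge r_0-L^{-3/4}$ in every episode, and $\bar Q_0\le r_0+L^{-3/4}$ whenever $n_0\ge\sqrt T$.*
2. *For the anytime version and any $\eta>0$, there is an almost surely finite $t'$, determined by the stack of action 0, with the following property. In every episode $t\ge t'$ we have $\bar Q_0>r_0-\eta$, and also $\bar Q_0<r_0+\eta$ if $n_0\ge\sqrt t$.*

We now describe two effects of the variance term. The proofs for this section are in Appendix B.

### 2.1 Actions that suppress each other

Fix $K\ge2$, gaps $\Delta_i\in(0,1/4]$, and small $p,\delta>0$. The *race instance* has horizon 4 and $r_0=1/2$. Its transitions are as follows.

- Action $i\in[K]$ pays a Bernoulli$(r_i)$ reward with $r_i=1/2-\Delta_i$. It moves to $y_i$ with probability $2p\delta$, to each $e_j$ with $j\in[K]\setminus\{i\}$ with probability $\delta$, and otherwise to $o_2$.
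- The state $y_i$ moves to $z_i$ or $o_3$ with equal probability. The state $e_i$ moves to $z_i$.
- The state $z_i$ moves to the terminal state $w_i$ or to $o_4$ with equal probability.

Action $i$ reaches $z_i$ through a random transition at $y_i$, where the variance term amplifies the optimism of $z_i$. The other actions reach $z_i$ far more often, but through a deterministic transition. They therefore use up the optimism of $z_i$ while gaining little from it.

Let $P_i(\omega)$ be the probability of trajectory $\omega$ under action $i$ in this instance, and let $n=\max_{i\in[K]}n_i$. Call the data *accurate* if, for all $i\in[K]$ and all $\omega$, the number of plays of $i$ that produced $\omega$ is within $\sqrt\delta\,nP_i(\omega)$ of $n_iP_i(\omega)$. Put
$$
\Lambda\equiv\Big(\frac{c_1^3c_3}2\Big)^{2/5}(p\delta)^{-3/5},\qquad
J_i\equiv\frac{(\Lambda L)^{5/2}}{n_i\big(n_i+p^{-1}\sum_{j\in[K]\setminus\{i\}}n_j\big)^{3/2}}.\tag{2}
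$$

**Proposition 1.** *Let $B=\infty$, and fix $K$, the gaps, $p\in(0,1/2)$ and $\beta,\zeta\in(0,1)$. The following holds for all sufficiently small $\delta$. For every $L>0$, all accurate data with $n\ge1$, and every $i\in[K]$ with $n_i\ge\beta n$,*
$$|\bar Q_i-r_i-J_i|\le\zeta(1+J_i).$$

The exponent $3/2>1$ in (2) matters. It allows an action that is ahead to lower the indices of its rivals faster than its own.

### 2.2 Actions that reinforce themselves

In a *branch MDP*, different root actions lead to disjoint sets of states, and all rewards are finitely supported. The index of an action then has the form $\Phi(n/L,\hat\nu_n)$, where $\hat\nu_n$ is the empirical law of its first $n$ trajectories. Here $\Phi(u,\nu)$ is obtained from (1) by using the rewards and transitions induced by $\nu$, and by replacing $n(s)/L$ with $u\,\nu(s)$. The number $\nu(s)$ is the probability of visiting $s$.

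For a bandit arm, $\Phi$ decreases in $u$. With several steps it can increase, because more data can pull the optimistic values of two successors apart.

**Definition 1.** A branch with trajectory law $\nu$ and return $Y$ has a *valley* $(\theta,u_1,u_2)$, where $0<\theta<1$ and $0<u_1<u_2$, if the following hold.

- **(V1)** $\Phi(u_1,\nu)=\theta$. Moreover, $\Phi(u,\nu)>\theta$ on $(0,u_2)\setminus\{u_1\}$, and $\Phi(u,\nu)<\theta$ on $(u_2,\infty)$.
- **(V2)** For some compact interval $\mathcal I\subset(0,u_2)$ with $u_1$ in its interior,
$$\min_{u\in\mathcal I}\Phi(u,\nu')=\theta+\mathbb E_{\nu'}\xi+o(|\nu'-\nu|)\qquad\text{as }\nu'\to\nu,$$
where $\nu'$ has the same support as $\nu$. The function $\xi$ satisfies $\mathbb E_\nu\xi=0$ and $\varrho\equiv\mathrm{Corr}_\nu(\xi,Y)\ne0$.

Since $\Phi(u,\nu)\ge\mathbb E_\nu Y$ for all $u$, condition (V1) implies $\mathbb E_\nu Y<\theta$.

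**Proposition 2.**

1. *Let $c_1^2>9c_3$, with either cap. Consider an action that pays nothing and moves to a terminal state. That state has reward $0$ with probability $p<1/2$, and reward $\gamma$ otherwise. This branch has a valley with $\varrho=-1$ and*
$$
\theta=\frac{\gamma(1-p^2)}{1-2p},\qquad u_1=\frac{c_3(1-2p)}{\gamma p(1-p)},\qquad\frac{u_2}{u_1}=\frac{c_1^2\gamma(1-2p)}{9c_3},\tag{3}
$$
*whenever $\theta<1$ and $u_2>u_1$. Such $\gamma$ and $p$ exist.*
2. *Let $B=\infty$, with any constants. Then some branch of horizon 4 has a valley.*

## 3 Asymptotic characterization of the regret

### 3.1 The fixed-horizon algorithm

**Theorem 1.** *Consider the fixed-horizon version of Algorithm 1 with $B=\infty$ and any constants. Let $\mathsf m$ be any probability law on $[0,\infty)$, and let $\varepsilon>0$. There are $\lambda>0$ and an open family of MDPs, with horizon 4 and a unique optimal policy, such that every member satisfies*
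$$
\limsup_{T\to\infty}\ d_{\rm P}\Big(\mathrm{Law}\Big(\frac{\mathrm{Reg}(T)}{\lambda\log T}\Big),\ \mathsf m\Big)\le\varepsilon .
$$

The proof, in Appendix C.1, uses the race instance. The actions are first played in turn. The first action to leave the null chain acquires an index of order $L^{3/2}$, while the others have indices of order $L$. It therefore gets a long head start, which Proposition 1 shows to be permanent. The regret is then about $\Lambda L\Delta_I^{3/5}$, where $I$ is the winner.

It follows that no deterministic formula predicts the regret of this algorithm, even up to a constant factor.

**Corollary 1.** *In the setting of Theorem 1, let $M>1$ and $\varepsilon\in(0,1)$. There is an open family on which every deterministic sequence $R_T$ satisfies*
$$\limsup_{T\to\infty}\mathbb P\big(R_T/M\le\mathrm{Reg}(T)\le MR_T\big)\le\varepsilon .$$

*Proof.* Take $\mathsf m$ uniform on $\{(4M^2)^k:k\in[N]\}$ with $N\ge2/\varepsilon$. Apply Theorem 1 with accuracy $\varepsilon/3$. The closed 1-neighborhood of any interval $[a,M^2a]$ contains at most one atom of $\mathsf m$. ∎

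### 3.2 The anytime algorithm

Call a trajectory *null* if it has reward zero and follows the null chain.

**Theorem 2.** *Consider the anytime version of Algorithm 1 with either cap and any constants, and let $M>1$. There are $R>0$ and an open family of MDPs, with three root actions, horizon at most 4 and a unique optimal policy, on which both events*
$$
\mathcal E_1=\Big\{\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge MR\Big\},\qquad
\mathcal E_2=\Big\{\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le R\Big\}
$$
*have positive probability. More precisely, the conditional probability of $\mathcal E_i$, given that the first $k$ trajectories of action $3-i$ are null, tends to one as $k\to\infty$.*

In particular, the counts are not stable on any member of the family.

The proof is in Appendix C.2. For $B=\infty$ it uses the race instance, so the variance term is the cause. For $B=1$ it uses an instance in which capped states hide the effect of one action on the other. That case does not need $c_1>0$. We include it to show that capping the values does not restore stability.

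## 4 Inference with variance-aware exploration

Consider a branch MDP. For $i\in[K]$, let $\mu_i$ be the value of action $i$. Let $\bar Y_i$ and $\hat\varsigma_i^2$ be the sample mean and sample variance of its observed returns. The Wald statistic for the value of the policy that chooses uniformly from $[K]$ is
$$
Z_T\equiv\frac{\sum_{i\in[K]}(\bar Y_i-\mu_i)}{\big(\sum_{i\in[K]}\hat\varsigma_i^2/n_{i,T}\big)^{1/2}} .
$$
For $K=1$, this is the $Z$-statistic studied in [1].

**Theorem 3.** *Consider the fixed-horizon version of Algorithm 1, with $B=\infty$ or $c_1^2>9c_3$. Let actions $1,\dots,K$ be disjoint copies of a branch with a valley $(\theta,u_1,u_2)$, as provided by Proposition 2, and let $r_0=\theta$.*

*Let $(W_i,W_i')$, $i\in[K]$, be independent pairs of standard Brownian motions with correlation $\varrho$. Set $U_i=u_1$ if $W_i'(u_1)<0$, and $U_i=u_2$ otherwise. Then, jointly,*
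$$
\Big(\frac{n_{i,T}}{L_T}\Big)_{i\in[K]}\Rightarrow(U_i)_{i\in[K]},\qquad
Z_T\Rightarrow\frac{\sum_iW_i(U_i)/U_i}{\big(\sum_i1/U_i\big)^{1/2}} .\tag{4}
$$
*For $K=1$, the limit of $Z_T$ has the nonzero mean $-\varrho\,(1-\sqrt{u_1/u_2})/\sqrt{2\pi}$. For any $z,\varepsilon>0$, every sufficiently large fixed $K$ gives*
$$\limsup_{T\to\infty}\mathbb P(|Z_T|\le z)\le\varepsilon .$$

**Example 1.** Use the MVP constants, and take $\gamma=4/5$ and $p=1/20$ in Proposition 2. One arm is Bernoulli with mean $133/150$. The other pays $4/5$ with probability $19/20$, one step late.

Then $\mathrm{Reg}(T)/\log T$ converges in law to two equally likely values, whose ratio is about $3.46$. The larger value occurs when the inferior arm looks *worse* than it is after $u_1L_T$ plays. The limit of $Z_T$ therefore has a positive mean, in contrast with the negative bias familiar from bandits [21]. With many copies of the inferior arm, the limit is centered near $0.35\sqrt K$.

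**A phase transition in the constants.** For the capped algorithm, a large enough lower-order term removes all valleys, whatever the horizon.

**Proposition 3.** *Let $B=1$ and $c_1^2\le c_3/3$. For every branch, $\Phi(\cdot,\nu)$ is nonincreasing, and it is strictly decreasing wherever it is below 1. Consequently, on every branch MDP, the fixed-horizon version satisfies $n_{i,T}/L_T\to u_i^\star$ in probability for $i\in[K]$, with constants $u_i^\star>0$. If these returns have positive variances, then $Z_T\Rightarrow\mathcal N(0,1)$.*

The proofs for this section are in Appendix D.

**Conclusion.** In MDPs, variance-aware exploration can make the regret constant random on open families of instances, and it can invalidate Wald inference on fixed instances. Three cases remain open here. We have not shown that the capped fixed-horizon algorithm is unstable on an open family, since Theorem 3 needs $r_0=\theta$ exactly. For that algorithm on branch MDPs, the range $1/3<c_1^2/c_3\le9$ is undecided. We have also not analyzed the variants that update only when a count doubles.

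## A Additional related works

**Asymptotic behavior of bandit algorithms.** Laws of large numbers for the regret of UCB and Thompson sampling appear in [14]. Han [15] shows that, under Thompson sampling, suboptimal arms and a unique optimal arm are stable, while tied optimal arms are not. The instability results of [16] also use tied arms. The work [17] proves a worst-case trade-off between regret and the variability of the counts. For LinUCB with small gaps, [18] identifies the limiting design and derives asymptotic normality. Our instances have fixed positive gaps, and their unstable counts belong to suboptimal actions.

**Instance-dependent analysis of reinforcement learning.** The results of [8, 9] are upper and lower bounds on the regret. Boone and Gaujal [19] obtain almost-sure orders of growth for visit counts. These results do not decide whether the realized regret constant is deterministic. The lack of monotonicity of Bernstein backups in the next-step values is a known obstacle in proofs of optimism [4, 6]. We show that it also changes the limit behavior.

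**Sources of the ideas.** Comparing empirical indices with population indices at the last play of an action is a technique of [1, 12, 13]. Lock-in by early random events is classical for nonlinear urns [22, 23]. The limit in (4) is that of a two-stage design with a data-dependent second stage, a known source of non-Gaussian limits [20]. Our contribution is to show that the Bernstein bonus produces these mechanisms on fixed MDPs.

## B Proofs for Section 2

### B.1 Proof of Lemma 1

If $n_0=0$, then $\bar Q_0=B\ge1$. Otherwise each null state has at least $n_0$ visits, so
$$
B\wedge\Big(\hat r_0+\frac{c_3L}{n_0}\Big)\le\bar Q_0\le\hat r_0+c_2\sqrt{\frac L{n_0}}+\frac{Hc_3L}{n_0}.\tag{5}
$$

Let $S_n$ be the centered sum of the first $n$ rewards of action 0. By Hoeffding's lemma, $\exp(-8bS_n-8b^2n)$ is a supermartingale for every $b>0$. Ville's inequality gives
$$\mathbb P(\exists n:\ S_n\le-a-bn)\le e^{-8ab}.$$
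Taking $a=c_3L$ and $b=L^{-3/4}$ proves the lower bound in part 1. The upper bound follows from (5) and $\sup_{n\ge\sqrt T}|S_n|/n=O_{\mathbb P}(T^{-1/4})$.

For part 2, the strong law gives $S_n/n\to0$. Hence $\inf_n(S_n+c_3L)/n\to0$ as $L\to\infty$. Both claims now follow from (5). ∎

### B.2 Proof of Proposition 1

All asymptotics below are as $\delta\to0$, uniformly in $L$ and in the data. Put
$$\ell=\frac L{\delta n},\qquad m_j=pn_j+\sum_{k\in[K]\setminus\{j\}}n_k\in[pn,Kn].$$
Then
$$J_i=\frac{c_1^3c_3}2\cdot\frac L{n_i}\Big(\frac L{\delta m_i}\Big)^{3/2}\asymp\delta\ell^{5/2}.$$

Accuracy gives the following estimates.

- For every $j$, we have $n(z_j)\sim\delta m_j$ and $n(w_j)\sim\delta m_j/2$.
- We have $n(y_i)\sim2p\delta n_i$, and $n(e_j)\asymp\delta n$ for $j\ne i$.
- The empirical transition probabilities out of $y_i$ and out of each $z_j$ tend to $1/2$.
-atthe root, $\hat P_i(y_i)\sim2p\delta$, $\hat P_i(e_j)\sim\delta$ for $j\neq i$, and $\hat r_i=r_i+o(1)$.
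- Each null state has at least $n/2$ visits, so $\bar V(o_h)=O(\delta\ell)$.

**Case 1: $\ell\ge\delta^{-1/5}$.** Now $\ell\to\infty$, and the variance term dominates at every random transition. Going backward through (1),
$$
\bar V(w_j)\sim\frac{2c_3L}{\delta m_j}\asymp\ell,\qquad
\bar V(z_j)\sim\frac{c_1}2\bar V(w_j)\sqrt{\frac L{\delta m_j}}\sim c_1c_3\Big(\frac L{\delta m_j}\Big)^{3/2}\asymp\ell^{3/2}.
$$
In the second layer,
$$
\bar V(y_i)\sim\frac{c_1}2\bar V(z_i)\sqrt{\frac L{2p\delta n_i}}\asymp\ell^2,\qquad
\bar V(e_j)=\bar V(z_j)+O(\ell)=O(\ell^{3/2})\quad(j\ne i).
$$
At the root, $\hat P_i\bar V=O(\delta\ell^2)$ and $\hat P_i(\bar V^2)\sim2p\delta\,\bar V(y_i)^2$. Therefore
$$
c_1\,\mathrm{sd}_{\hat P_i}(\bar V)\sqrt{\frac L{n_i}}\sim\frac{c_1^2}2\cdot\frac L{n_i}\bar V(z_i)\sim J_i .
$$
The remaining terms of $\bar Q_i-\hat r_i$ total $O(\delta\ell^2+\sqrt{\delta\ell})$. This is $o(J_i+\sqrt{J_i})$, and hence $o(1+J_i)$.

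**Case 2: $\ell\le\bar\ell\equiv\delta^{-1/5}$.** The same recursion bounds the values of the non-null states reachable under action $i$ by $O(\bar\ell)$, $O(\bar\ell^{3/2})$ and $O(\bar\ell^2)$ in layers 4, 3 and 2. Hence
$$\bar Q_i-\hat r_i=O\big(\delta\bar\ell^{5/2}+(\delta\bar\ell)^{1/2}\big)=o(1).$$
Also $J_i=o(1)$, which completes the proof. ∎

### B.3 Proof of Proposition 2

**Part 1.** Write $z$ and $w$ for the terminal states with rewards $0$ and $\gamma$. First suppose that $B=\infty$. Then
$$V_z=\frac{c_3}{pu},\qquad V_w=\gamma+\frac{c_3}{(1-p)u},\qquad V_w-V_z=\gamma\Big(1-\frac{u_1}u\Big),$$
with $u_1$ as in (3). Thus
$$
\Phi(u)=(1-p)\gamma+\frac{3c_3}u+c_1\gamma\sqrt{\frac{p(1-p)}u}\,\Big|1-\frac{u_1}u\Big| .
$$
This gives $\Phi(u_1)=\theta$, and $\Phi>\theta$ on $(0,u_1)$. For $u>u_1$,
$$
\Phi(u)-\theta=\Big(1-\frac{u_1}u\Big)\Big(c_1\gamma\sqrt{\frac{p(1-p)}u}-\frac{3c_3}{u_1}\Big).
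$$
The second factor is decreasing and vanishes at the value $u_2$ in (3). This proves (V1).

Now suppose that $B=1$. For $u\ge u_1$ we have $V_z\le V_w\le V_w(u_1)<\theta<1$, so neither successor is capped. For $u<u_1$ both capped values are at least $V_w(u_1)$, so
$$\Phi(u)\ge1\wedge\big(V_w(u_1)+c_3/u\big)>\theta .$$
Capping the root does not affect comparisons with $\theta<1$. Hence (V1) holds again.

The same calculation applies to every $p'$ near $p$. The minimum over a small interval $\mathcal I$ is therefore $\gamma(1-p'^2)/(1-2p')$. Its derivative at $p$ is $2\gamma(1-p+p^2)/(1-2p)^2>0$. So $\xi$ is a positive multiple of $\mathbf 1\{z\}-p$, while $Y=\gamma(1-\mathbf 1\{z\})$. This gives $\varrho=-1$.

Finally, choose $\gamma\in(9c_3/c_1^2,1)$ and then $p$ small. This ensures $\theta<1$ and $u_2>u_1$.

**Part 2.** Let $p$ be small and $\delta=p^{9/2}$. The only reward is a Bernoulli$(1/2)$ reward at the root. The transitions are as follows.

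- The action moves to $y$ with probability $\delta$. Otherwise it enters its own deterministic chain of three states, whose first state we call $o$.
- The state $y$ moves to $w$ with probability $p$, and otherwise to $z$.
- The state $w$ moves to a terminal state. The state $z$ moves to two other terminal states, with probabilities $1/5$ and $4/5$.

With $v=\delta u$, the recursion gives
$$
V_w=\frac{2c_3}{pv},\qquad V_z=\frac{3c_3}{(1-p)v}+\frac{3c_1c_3}{2((1-p)v)^{3/2}},\qquad V_o=\frac{3c_3\delta}{(1-\delta)v}.
$$
Put $S=pV_w+(1-p)V_z+c_3/v$, which exceeds $V_o$. Then $V_y=S+c_1\sqrt{p(1-p)/v}\,|V_w-V_z|$. It follows that $\Phi=F+G|D|$, where $D=p^3(V_w-V_z)$ and
$$
F=\frac12+\frac{c_2}{2\sqrt u}+\frac{4c_3}u+\delta S+c_1\delta\sqrt{\frac{1-\delta}v}\,(S-V_o),
$$
$$
G=\frac{c_1\delta}{p^3}\sqrt{\frac{p(1-p)}v}\Big(1+c_1\sqrt{\frac{1-\delta}v}\Big).
$$
Both $F$ and $G$ are positive and strictly decreasing in $u$.

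Change variables by $v=p^2x$. Then $D=ax^{-1}-bx^{-3/2}$, where $a\to2c_3$ and $b\to\frac32c_1c_3$ as $p\to0$. Uniformly for $x$ in compact subsets of $(0,\infty)$,
$$G\to c_1^2/x,\qquad F=\tfrac12+O(\sqrt p),\qquad\partial_xF=O(\sqrt p).$$

Let $x_1=(b/a)^2$ be the zero of $D$, and put $\theta=F(x_1)\in(1/2,1)$. The function $|D|$ decreases on $(0,x_1]$ and on $[9x_1/4,\infty)$. Hence $\Phi$ strictly decreases on both intervals, and it tends to $1/2$ at infinity. On $[x_1,9x_1/4]$ we have $GD\ge c(x-x_1)$, with $c>0$ independent of small $p$. So $\Phi>\theta$ on $(x_1,9x_1/4]$ when $p$ is small. This proves (V1).

Near $(u_1,\nu)$, the decomposition $\Phi=F+G|D|$ holds with $F,G,D$ smooth in $(u,\nu')$, and $G|\partial_uD|>|\partial_uF|$. The minimum over a small interval $\mathcal I$ is therefore attained at the zero of $D(\cdot,\nu')$. By the implicit function theorem, this minimum is a smooth function of $\nu'$.

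The reward mean $r$ enters only through $r+c_2\sqrt{r(1-r)/u}$, whose derivative at $r=1/2$ is 1. Thus $\xi$ equals $Y$ plus a function of the state path. The path is independent of $Y$, so $\mathrm{Cov}(\xi,Y)=1/4$. This proves (V2). ∎

## C Proofs for Section 3

Given a race instance, let $\mathcal O$ be the open family on its graph in which each trajectory probability of each action differs from its nominal value by a relative error below $\sqrt\delta/4$. The symbols $r_i$, $\Delta_i$ and $P_i$, for $i\in[K]$, keep their nominal values.

Fix a member of $\mathcal O$. By the strong law, there is an almost surely finite $m_0$, determined by the stacks, such that the data are accurate whenever $n\ge m_0$. This holds simultaneously for all count vectors, and with $\sqrt\delta/2$ in place of $\sqrt\delta$.

### C.1 Proof of Theorem 1

Choose $K\ge2$ and $v_1,\dots,v_K>0$ so that $K^{-1}\sum_i\delta_{v_i}$ is within $\varepsilon/2$ of $\mathsf m$. Choose $\kappa>0$ so that $\Delta_i\equiv(\kappa v_i)^{5/3}\le1/4$ for all $i$. Put $\Delta_*=\min_i\Delta_i$.

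Fix a small $\varepsilon'\in(0,1/4)$ and let $\zeta=\varepsilon'\Delta_*/10$. Choose $p$ so that
$$p^{1/4}\le\zeta,\qquad 2Kp\le1,\qquad(1+2Kp^{1/4})^{-3/2}\ge1-\zeta .$$
Put $\beta=p^{5/4}$. Take $\delta\le\zeta^2$ small enough for Proposition 1 and for Step 1 below, and fix any member of $\mathcal O$. Its reward means are within $\zeta$ of their nominal values, so action 0 is uniquely optimal.

**(Step 1). The race.** Call a trajectory *rare* if its second state is not $o_2$. Let $\tau_i$ be the position of the first rare trajectory in stack $i$, and let $I$ be the smallest minimizer of $\tau_i$.

The $\tau_i$ are independent geometric variables with parameters asymptotic to $(2p+K-1)\delta$. As $\delta\to0$, uniformly over $\mathcal O$, the variables $\delta\tau_i$ converge to i.i.d. exponential variables. Hence the law of $I$ tends to the uniform law on $[K]$.

Let $E$ be the event that the minimizer is unique and that, in every stack and for every $m\ge1$, at most $m/10$ of the first $m$ trajectories are rare. Sample means form a reversed martingale. By Doob's maximal inequality, the second requirement fails with probability $O(\delta)$.

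We can therefore take $\delta$ so small that $\mathbb P(E)\ge1-\varepsilon/12$ and the law of $I$ is within $\varepsilon/4$ of uniform in total variation. Then fix an integer $m\ge1/\beta$ such that
$$E'=E\cap\{m_0\le m,\ \tau_I\le\beta m\}$$
has probability at least $1-\varepsilon/6$. From now on we work on $E'$ and on the event of Lemma 1, with $T$ large.

Until a rare trajectory is revealed, each action that has been played has index $\bar V(o_2)+c_3L/n_a+O(\sqrt L)$. Unplayed actions have infinite index. Since the counts in this phase are at most $m$, the algorithm always plays an action with the smallest count. The first rare trajectory to be revealed is thus the one in stack $I$. Since $\tau_I\ge10$, all counts lie in $[1,\tau_I]$ at that moment.

Now suppose that only $I$ has been played since that moment, and that $n_I\le m$. All other indices are $O(L)$. An observed successor $s\ne o_2$ of action $I$ satisfies
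$$\bar V(s)\ge\frac{c_3L}{n(s)}\ge\frac{10c_3L}{n_I},\qquad\text{while}\qquad\bar V(o_2)\le\frac{3c_3L}{0.9\,n_I}.$$
Both successors have empirical probability at least $1/m$. Hence $\bar Q_I\ge cL^{3/2}$ for some $c>0$ independent of $T$, and $I$ is played again. We conclude that $n_I$ reaches $m$ while all other counts are at most $\beta m$.

**(Step 2). The lead is permanent.** We claim that from then on
$$n_j\le2\beta n_I\qquad\text{for all }j\in[K]\setminus\{I\}.\tag{6}$$

Suppose that (6) holds in the current episode, and put $X=(\Lambda L/n_I)^{5/2}$. The data are accurate and $n=n_I$. By (2), $(1-\zeta)X\le J_I\le X$. If $j\ne I$ and $n_j\ge\beta n_I$, then
$$J_j\le p^{3/2}\beta^{-1}X=p^{1/4}X\le\zeta X .$$
For such $j$, Proposition 1 gives
$$
|\bar Q_I-r_I-X|\le\zeta(1+2X),\qquad\bar Q_j\le r_j+\zeta(1+2X).\tag{7}
$$
The first bound in (7) holds whether or not such a $j$ exists.

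If $X\ge1$, then $\bar Q_I-\bar Q_j\ge X(3/4-6\zeta)>0$. If $X<1$, then
$$\bar Q_j\le\tfrac12-\Delta_*+3\zeta<\tfrac12-2\zeta\le\bar Q_0 .$$
So $j$ is played only when $n_j<\beta n_I$. Since $\beta n_I\ge1$, this preserves (6).

**(Step 3). The final count.** By (7),
$$
X\le(1-\varepsilon')\Delta_I\ \Longrightarrow\ \bar Q_I\le\tfrac12-7\zeta,\qquad
X\ge(1+\varepsilon')\Delta_I\ \Longrightarrow\ \bar Q_I\ge\tfrac12+7\zeta .
$$
The first implication and $\bar Q_0\ge1/2-2\zeta$ give
$$n_{I,T}\le\Lambda L\big((1-\varepsilon')\Delta_I\big)^{-2/5}+1 .$$
Together with (6), this shows that action 0 is played $T-O(L)$ times. At its last play, $\bar Q_I\le\bar Q_0\le1/2+2\zeta$. The second implication then gives
$$n_{I,T}\ge\Lambda L\big((1+\varepsilon')\Delta_I\big)^{-2/5}.$$

The other suboptimal actions contribute at most $2K\beta n_{I,T}\le\zeta n_{I,T}$ to the regret. The true gap of $I$ is within $2\zeta$ of $\Delta_I$. Hence, with an absolute implied constant,
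$$\mathrm{Reg}(T)=\big(1+O(\varepsilon')+o(1)\big)\,\Lambda L\Delta_I^{3/5}.$$

Set $\lambda=\kappa\Lambda\rho$, and take $\varepsilon'$ small in terms of $\varepsilon$ and $\max_iv_i$. For large $T$, the ratio $\mathrm{Reg}(T)/(\lambda\log T)$ is within $\varepsilon/4$ of $v_I$ with probability at least $1-\varepsilon/4$. The triangle inequality for $d_{\rm P}$ completes the proof. ∎

### C.2 Proof of Theorem 2

Let $\{i,j\}=\{1,2\}$. Conditioning on the first $k$ trajectories of $j$ being null amounts to placing $k$ null trajectories on top of an ordinary stack. We use the same ordinary stacks for every $k$. Write $u_a=n_a/L$ and $C_0=4Hc_3+1$.

**Lemma 2.** *Suppose that $r_0>1/4$, and let $\alpha\ge C_0$, $0<A\le A'$ and $\eta>0$. Assume that, almost surely, the following hold for all sufficiently large $L$, uniformly over $k$ and over counts satisfying $u_j\le\alpha$ and $n_j\wedge k\le C_0L$.*

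- *(a) If $u_i\le A$, and either $n_j\le k$ or $u_i\ge A/2$, then $\bar Q_i\ge r_0+\eta$.*
- *(b) If $u_i\ge A'$, then $\bar Q_i\le r_0-\eta$.*
- *(c) If $A/2\le u_i\le2A'$ and $u_j\ge\alpha/2$, then $\bar Q_j\le r_0-\eta$.*

*Then, with probability tending to one as $k\to\infty$, all sufficiently late episodes satisfy*
$$u_j\le\alpha,\qquad A/2\le u_i\le2A'.\tag{8}$$

*Proof.* While $1\le n_j\le k$, we have $\bar Q_j\le Hc_3L_t/n_j$. By Lemma 1, $\bar Q_0>1/4$ from some time $t'$ on. Hence
$$n_j\wedge k\le t'\vee(4Hc_3L_t+1).$$
So there is an almost surely finite $t_0$, independent of $k$, after which three things hold: $n_j\wedge k\le C_0L_t$, the hypotheses (a)–(c) are in force, and Lemma 1 applies with tolerance $\eta$.

Choose $t_1\ge2t_0\vee16$ so that, for all $t\ge t_1$,
$$
t_0\vee(A'L_t+1)\le2A'L_t,\qquad\alpha L_t\ge2,\qquad(\alpha+2A')L_t\le t/8,\qquad L_{\lceil t/2\rceil}\ge L_t/2 .
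$$
Suppose that $k\ge t_1$, an event whose probability tends to one. Throughout $[t_0,t_1]$ we then have $n_j\le k$, and hence $u_j\le C_0\le\alpha$. We prove (8) for all $t\ge t_1$ by strong induction.

*The bound on $u_j$.* It holds at $t=t_1$. For $t>t_1$, hypothesis (c) shows that $j$ is played in episode $t-1$ only if $u_j<\alpha/2$ in that episode. So $u_j\le\alpha$ in episode $t$.

*The upper bound on $u_i$.* By (b), action $i$ is played during $[t_0,t)$ only when $u_i<A'$. So $n_i\le t_0\vee(A'L_t+1)\le2A'L_t$.

*The lower bound on $u_i$.* Actions 1 and 2 have been played at most $t/8$ times in total. Hence action 0 is played in some episode $s\in[t/2,t)$, and in that episode $n_0\ge t/4\ge\sqrt s$. Therefore $\bar Q_i\le\bar Q_0<r_0+\eta$ in episode $s$. Either $s<t_1$, so that $n_j\le k$, or $u_i\ge A/2$ by the induction hypothesis. In both cases (a) forces $n_i>AL_s\ge AL_t/2$. ∎

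We now verify (a)–(c) for each cap, with either action in the role of $i$.

**Case $B=\infty$.** Use the race instance with $K=2$, $\Delta_1=1/4$ and $\Delta_2$ small. Let $\zeta=\Delta_2/10$ and $p^{1/4}\le\Delta_2/16$. Apply Proposition 1 with $\beta=p^{5/4}/8$ and small $\delta\le\zeta^2$, and fix a member of $\mathcal O$. Put
$$u^\star=\Lambda\Delta_i^{-2/5},\qquad A=u^\star/2,\qquad A'=2u^\star,\qquad\alpha=p^{5/4}u^\star,\qquad\eta=\Delta_2/4 .$$
For small $\delta$ we have $\alpha\ge C_0$.

We first check accuracy when $u_i\ge A/2$. In that case $n=n_i\ge\Lambda L/4$. The null trajectory has probability at least $1/3$. So the added trajectories contribute an error of at most $2C_0LP_j(\omega)$ to the count of each $\omega$. Since $\sqrt\delta\,\Lambda\to\infty$ as $\delta\to0$, this error is below $\frac12\sqrt\delta\,nP_j(\omega)$. The data are thus accurate for large $L$.

For (a) with $u_i\ge A/2$, equation (2) gives
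$$J_i\ge2^{5/2}(1+4p^{1/4})^{-3/2}\Delta_i\ge4\Delta_i .$$
If instead $n_j\le k$, the plays of $j$ affect $\bar Q_i$ exactly as plays of action 0 would. We may then apply Proposition 1 with $n_j=0$, provided that $n_i\ge m_0$, and again $J_i\ge4\Delta_i$. If $n_i<m_0$, then $\bar Q_i\ge c_3L/m_0$. In all cases $\bar Q_i\ge1/2+\Delta_i$.

For (b), we have $J_i\le2^{-5/2}\Delta_i$, so $\bar Q_i\le1/2-\Delta_i/2$.

For (c), we have $n_j\ge\beta n_i$ and
$$J_j\le\frac{\Lambda^{5/2}}{(\alpha/2)\big(u^\star/(4p)\big)^{3/2}}=16p^{1/4}\Delta_i\le\Delta_j/4 .$$
So $\bar Q_j\le1/2-\Delta_j/2$. Since $|r_0-1/2|\le\zeta$, all three hypotheses hold.

The true gap of $i$ lies in $[\Delta_i/2,2\Delta_i]$, and $\alpha\le\Delta_iu^\star$. On the event (8), the ratio $\mathrm{Reg}(T)/L_T$ is therefore asymptotically confined to
$$\Big[\tfrac18\Lambda\Delta_i^{3/5},\ 9\Lambda\Delta_i^{3/5}\Big].$$
Choosing $(\Delta_1/\Delta_2)^{3/5}\ge72M$ separates the two intervals by a factor $M$.

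**Case $B=1$.** Let $M'\ge264M$ be an integer, and let $p=1/(128M')$. Define
$$\mathsf b(u)=\frac{c_1+c_2}{\sqrt u}+\frac{c_3}u .$$
This bounds the bonus of any pair with $uL$ visits. Choose $\alpha\ge C_0$ with $4\mathsf b(\alpha/2)\le p/8$. Then choose integers $m_2\ge4\alpha/c_3$, $m_1=M'm_2$ and $N\ge m_1/p$.

The instance has horizon 3 and $r_0=5/8+p/2$. It has two pools $\mathcal Z_1,\mathcal Z_2$ of terminal states, with $|\mathcal Z_a|=m_a$. For $a\in\{1,2\}$ the transitions are as follows.

- Action $a$ pays a Bernoulli$(1/8)$ reward. With probability $1/2$ it moves to a uniform member of its own set $\mathcal G_a$ of $N$ states. With probability $p$ it moves to $y_a$. Otherwise it moves to $o_2$.
- Each state in $\mathcal G_a$ moves to a uniform member of $\mathcal Z_{3-a}$.
- The state $y_a$ moves to a uniform member of $\mathcal Z_a$.

For $q\in(0,1]$ we have $q\,\mathsf b(qu)\le\mathsf b(u)$. Applying this to the bonuses at $y_a$, $o_2$ and $o_3$ gives
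$$
\bar Q_a\le\hat r_a+\hat P_a(\mathcal G_a)+\hat P_a(y_a)\max_{z\in\mathcal Z_a}\bar V(z)+4\mathsf b(u_a).\tag{9}
$$
If every state in $\mathcal G_a\cup\mathcal Z_a$ has at most $c_3L$ visits, these states and $y_a$ all have value 1. In that case
$$
\bar Q_a\ge1\wedge\big(\hat r_a+\hat P_a(\mathcal G_a)+\hat P_a(y_a)+c_3/u_a\big).\tag{10}
$$
In the following estimates, the $o(1)$ terms come from the strong law as $L\to\infty$. They are uniform in $k$ and in the permitted counts. Put
$$A=\frac{c_3m_i}{2p},\qquad A'=\frac{16c_3m_i}p,\qquad\eta=\frac p8 .$$

For (a), each state in $\mathcal G_i$ has at most $(1/4+o(1))c_3L$ visits. Each state in $\mathcal Z_i$ has at most
$$\Big(\frac{pA+\alpha/2}{m_i}+o(1)\Big)L\le\Big(\frac58+o(1)\Big)c_3L$$
visits. By (10), $\bar Q_i\ge5/8+p-o(1)=r_0+p/2-o(1)$. Bounded values of $n_i$ are covered by the term $c_3/u_i$.

For (b), each state in $\mathcal Z_i$ has at least $(16-o(1))c_3L$ visits, and hence value at most $1/8$. Since $A'\ge\alpha/2$, inequality (9) gives $\bar Q_i\le r_0-p/4+o(1)$.

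For (c), each state in $\mathcal Z_j$ receives from action $i$ at least
$$(1-o(1))\frac{AL}{4m_j}\ge(16-o(1))c_3L$$
visits. The added null trajectories contribute zero to $\hat r_j$, $\hat P_j(\mathcal G_j)$ and $\hat P_j(y_j)$. These quantities therefore exceed their population values by at most $o(1)$. Inequality (9) gives $\bar Q_j\le r_0-p/4+o(1)$.

Each of these estimates has fixed slack. So (a)–(c) hold on an open family around this instance, on which both gaps lie in $[1/2,1]$. On the event (8), the ratio $\mathrm{Reg}(T)/L_T$ is asymptotically confined to
$$\Big[\frac{c_3m_i}{8p},\ \frac{33c_3m_i}p\Big].$$
The choice of $M'$ separates the two intervals by a factor $M$.

In both cases, let $R$ be $\rho$ times the right endpoint of the interval for $i=2$. Lemma 2 gives the statement about conditional probabilities. For every $k$, the conditioning event has positive probability, so both $\mathcal E_1$ and $\mathcal E_2$ do too. ∎

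## D Proofs for Section 4

For a fixed branch, $\Phi$ is locally Lipschitz in $(u,\nu')$, for $u>0$ and laws $\nu'$ with the same support as $\nu$. Indeed, each standard deviation in (1) is the Euclidean norm of a vector with entries $\sqrt{P_kP_l/2}\,(V_k-V_l)$, and the probabilities involved are positive. Also, the index is at least 1 whenever $u\le c_3$.

### D.1 Proof of Theorem 3

**(Step 1). Reduction to a first passage.** Write $q_i(n)=\Phi(n/L,\hat\nu_{i,n})$ for the index of action $i$ after $n$ plays, and let $\epsilon_L=L^{-3/4}$. Define
$$
\tau_i^+=\min\{n:q_i(n)\le\theta+\epsilon_L\},\qquad\tau_i^-=\min\{n:q_i(n)<\theta-\epsilon_L\}.
$$
The index of $i$ changes only when $i$ is played. On the event of Lemma 1, it follows that $n_{i,T}\le\tau_i^-$.

By (V1) and the law of large numbers, $\tau_i^-\le\lceil2u_2L\rceil$ with probability tending to one. Action 0 is then played $T-O(L)$ times. At its last play, every index is at most $\theta+\epsilon_L$. Hence, with probability tending to one,
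$$\tau_i^+\le n_{i,T}\le\tau_i^-\qquad\text{for all }i\in[K].\tag{11}$$

**(Step 2). The decision at the valley.** Fix $i$, drop it from the notation, and put $n^\circ=\lceil u_1L\rceil$. By (V1), continuity and the strong law, the following hold with probability tending to one, for each small fixed $h>0$.

- We have $q(n)>\theta+\epsilon_L$ whenever $n/L\le u_2-h$ and $|n/L-u_1|\ge h$.
- We have $q(\lceil(u_2+h)L\rceil)<\theta-\epsilon_L$.
- Every minimizer of $\Phi(\cdot,\hat\nu_{n^\circ})$ over $\mathcal I$ is within $h$ of $u_1$.

The same statements therefore hold for some sequence $h=h_L\to0$ with $h_LL\to\infty$.

Kolmogorov's maximal inequality gives
$$\max_{|n/L-u_1|\le h_L}|\hat\nu_n-\hat\nu_{n^\circ}|=o_{\mathbb P}(L^{-1/2}).$$
By the Lipschitz property and (V2),
$$
\min_{|n/L-u_1|\le h_L}q(n)=\theta+\bar\xi+o_{\mathbb P}(L^{-1/2}),
$$
where $\bar\xi$ is the average of $\xi$ over the first $n^\circ$ trajectories.

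The variable $\sqrt L\,\bar\xi$ has a nondegenerate centered Gaussian limit, and $\epsilon_L=o(L^{-1/2})$. So both $\tau^+/L$ and $\tau^-/L$ equal
$$u_1\mathbf 1\{\bar\xi<0\}+u_2\mathbf 1\{\bar\xi\ge0\}+o_{\mathbb P}(1).$$
By (11), the same is true of $n_{i,T}/L$.

**(Step 3). The limit law.** Apply Donsker's theorem to the partial sums of the standardized pairs $(Y,\xi)$ in the $K$ independent stacks. Together with Step 2 and the continuity of Brownian paths, it gives, jointly in $i$,
$$
\Big(\frac{n_{i,T}}L,\ \frac{\sqrt L\,(\bar Y_i-\mu_i)}{\mathrm{sd}(Y)}\Big)\Rightarrow\Big(U_i,\ \frac{W_i(U_i)}{U_i}\Big).
$$
The sample variances converge to $\mathrm{Var}(Y)>0$. This proves (4).

Next, $\mathbb E[W(u_1)\mathbf 1\{W'(u_1)<0\}]=-\varrho\sqrt{u_1/(2\pi)}$, and the increments of $W$ after time $u_1$ are independent of $U$. For every $a>0$ we obtain
$$
\mathbb E\big[U^{-a}W(U)\big]=-\varrho\sqrt{\frac{u_1}{2\pi}}\,\big(u_1^{-a}-u_2^{-a}\big)\ne0 .
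$$
The case $a=1/2$ gives the mean for $K=1$.

Let $Z^{(K)}$ denote the limit of $Z_T$ in (4). By the case $a=1$ and the law of large numbers,
$$\frac{Z^{(K)}}{\sqrt K}\longrightarrow\frac{\mathbb E[W(U)/U]}{(\mathbb E[1/U])^{1/2}}\ne0\qquad\text{as }K\to\infty .$$
Hence $\mathbb P(|Z^{(K)}|\le z)\le\varepsilon$ for all large $K$. The portmanteau theorem gives the coverage bound. ∎

### D.2 Proof of Proposition 3

Let $V_s(u)\in[0,1]$ be the population optimistic value of a state $s$. We treat the root action as one more state, so its value is $\Phi(u,\nu)$. These functions, and the standard deviations in their recursion, are locally Lipschitz in $u$. Fix a point $u$ at which all of them are differentiable, and put $g_s=-uV_s'(u)$.

Let $\phi(v)=4v-v^2$. On $[0,1]$ we have $0\le\phi\le3$ and $2\le\phi'\le4$. We show by backward induction that
$$0\le g_s\le\phi(V_s),\qquad\text{and}\qquad g_s>0\ \text{ if }V_s<1 .\tag{12}$$
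After the last layer we use $V=g=0$, which satisfies the two inequalities needed in the induction.

If $V_s(u)=1$, then $u$ is a maximum point of $V_s$, so $g_s=0$.

Suppose that $V_s(u)<1$. Let $P$ be the transition law at $s$, and let $V$ and $g$ denote the vectors of successor quantities. Put $u_s=u\,\nu(s)$, and define
$$
\epsilon=\frac{c_1}{\sqrt{u_s}},\qquad\sigma=\mathrm{sd}_P(V),\qquad\chi=\frac{V-PV}\sigma,\qquad b_3=\frac{c_3}{u_s}\ge3\epsilon^2 .
$$
If $\sigma=0$, set $\chi=0$. In that case $\sigma'(u)=0$, because $\sigma\ge0$. Let $b_2$ be the part of the bonus that comes from the reward variance. Then
$$
V_s=r_s+PV+\epsilon\sigma+b_2+b_3,\qquad g_s=P[(1+\epsilon\chi)g]+\frac{\epsilon\sigma}2+\frac{b_2}2+b_3 .
$$

We have $1+\epsilon\chi\ge-\epsilon^2\chi^2/4$ and $P\chi^2\le1$. Hence every $f$ with values in $[0,3]$ satisfies
$$P[(1+\epsilon\chi)f]\ge-\tfrac34\epsilon^2 .\tag{13}$$
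Taking $f=g$ gives $g_s\ge b_3-\frac34\epsilon^2>0$.

For the upper bound, take $f=\phi(V)-g$ in (13). We also have $P\phi(V)=\phi(PV)-\sigma^2$ and $P[\chi\phi(V)]\le\mathrm{sd}_P(\phi(V))\le4\sigma$. Therefore
$$P[(1+\epsilon\chi)g]\le\phi(PV)-\sigma^2+4\epsilon\sigma+\tfrac34\epsilon^2 .$$
On the other hand, $\phi(V_s)\ge\phi(PV)+2(\epsilon\sigma+b_2+b_3)$. Subtracting,
$$
\phi(V_s)-g_s\ge\sigma^2-\tfrac52\epsilon\sigma-\tfrac34\epsilon^2+b_3\ge\Big(3-\tfrac{25}{16}-\tfrac34\Big)\epsilon^2>0 .
$$
This proves (12) for almost every $u$. Integrating gives the monotonicity claim.

For action $i$, the function $\Phi$ equals 1 for small $u$ and tends to $\mu_i<r_0$ as $u\to\infty$. It therefore crosses $r_0$ at a unique point $u_i^\star$. The argument for (11), with $\theta=r_0$, and the strong law give $n_{i,T}/L\to u_i^\star$ in probability. Donsker's theorem, now evaluated at deterministic times, gives $Z_T\Rightarrow\mathcal N(0,1)$. ∎
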